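# On the Price of In-Block Controllability for Integrator Chains in Convex Workspaces with Applications to Robotics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much speed must be given up when a safe region is required to be in-block controllable (IBC), and not only controlled invariant. We consider a double integrator with $N$ degrees of freedom, a compact convex position set, and symmetric convex limits on velocity and acceleration. We first show that, in every direction, the largest IBC region keeps at least $1/\sqrt{N+1}$ of the top speed of the largest controlled invariant set. For every choice of the limits, we construct simplices showing that this constant cannot be improved. We then bound the loss factor by $(2+\frac14\ln\kappa)^{1/2}$, where $\kappa$ is the aspect ratio of the position set, and show that $\frac14$ is the best dimension-free coefficient. We also prove that the worst-case fraction of volume kept is $(\Theta(N^{-1/2}))^N$. Finally, for chains of $\mu$ integrators with only position and input limits, the worst-case loss factor has order $\min\{N,\ln\kappa\}^{1-1/\mu}$.

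## 1 Introduction

In this paper, we ask how large a safe controllable region of a robot can be. In particular, we compare the best speed profile on which the robot is in-block controllable (IBC) with the best profile on which it can merely be kept safe, and we find the exact worst-case ratio of their top speeds.

Safe speed profiles are usually derived from controlled invariance (Blanchini, 1999): a state is accepted if some input respects the constraints from then on. Such profiles are available for robots with separate joint limits (Del Prete, 2018) and with additional collision constraints (Zhang, Kikuuwe, 2026). However, a robot may be able to survive a state that it could never reach safely. Such a state is of no use as a point of a reference trajectory.

The IBC notion excludes these states by requiring that any two interior states of a region can be joined inside it. The notion goes back to (Caines, Wei, 1995, 1998). Conditions for affine systems on polytopes were given in (Helwa, Caines, 2014), and a relaxed version was studied in (Helwa, Caines, 2016). Helwa and Schoellig (2016) gave an algorithm for constructing IBC polytopes and applied it to robots, one axis at a time. They observed that their profiles omit two corners of the controlled invariant profile of each axis. They did not quantify this loss or examine it under position constraints that couple the axes.

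Let $\Lambda$ be the factor by which the top speed drops, in the worst direction, when the largest controlled invariant set is replaced by the largest IBC region. For one axis without a speed limit, $\Lambda=\sqrt2$. This is the ratio between the sharp constants in the derivative inequalities of Landau (1913) on the half-line and Hadamard (1914) on the line. See (Shadrin, 2012) for higher derivatives and (Ditzian, 1975) for normed spaces. These are the closest quantitative results known to us. They measure a function and its derivatives in a single norm, and so they cover only position sets that are scaled copies of the input set.

Here we allow any compact convex position set, with symmetric convex limits on velocity and input. First, for a double integrator with $N$ degrees of freedom, we prove

$$\Lambda^2\le\min\left\{N+1,\ 2+\tfrac14\ln\kappa\right\},$$

where $\kappa$ is the aspect ratio of the position set. Second, we show that $N+1$ is optimal in every dimension and for all limits, and that no smaller coefficient than $\frac14$ works in all dimensions. Hence, the one-axis factor $\sqrt2$ does not extend to coupled constraints, whatever algorithm is used and whatever shape the IBC region has. Third, we find the worst-case loss of volume up to a constant factor per degree of freedom. We also show that the algorithm of (Helwa, Schoellig, 2016), started from a suitable polytope, comes arbitrarily close to the largest IBC region. Finally, we find the sharp order of the worst-case $\Lambda$ for longer chains of integrators with only position and input limits.

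Section 2 collects some geometric and analytic facts. Section 3 identifies the largest IBC region. Section 4 contains the bounds for double integrators and the examples showing their sharpness. In Section 5, we discuss robotic systems and treat higher-order models. Section 6 concludes the paper.

*Notation:* We write $K^\circ$, $\operatorname{co}K$ and $\operatorname{vol}K$ for the interior, convex hull and volume of a set $K$. Sums of sets are Minkowski sums. The inner product is $x\cdot y$, and $s_+:=\max\{s,0\}$.

## 2 Background

A *convex body* is a compact convex set with nonempty interior. If $K$ is a convex body and $a,b\ge0$, then $aK+bK=(a+b)K$. If $0\in K$, $f$ takes values in $K$, and $w\ge0$ satisfies $\int w\le a$, then $\int wf\in aK$.

Throughout, $U=-U$ is a convex body in $\mathbb R^N$, and $\|\cdot\|$ is the norm whose unit ball is $U$. By Auerbach's lemma (Lindenstrauss, Tzafriri, 1977), there are linear coordinates in which

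$$\max_i|u_i|\le\|u\|\le\sum_i|u_i|. \tag{1}$$

Let $Q\subset\mathbb R^N$ be a convex body. Its *asymmetry* $\sigma$ is the least positive number such that $-Q$ lies in a translate of $\sigma Q$. It is classical that $1\le\sigma\le N$, with $\sigma=1$ exactly when $Q$ has a center of symmetry (Grünbaum, 1963). Let $D$ be the diameter of $Q$ in the norm $\|\cdot\|$, and let $r$ be the largest number such that $Q$ contains a translate of $rU$. The *aspect ratio* of $Q$ is $\kappa:=D/r\ge2$.

We use the following elementary form of Landau's inequality. If $\|f\|\le a$ and $\|f^{(\mu)}\|\le aT^{-\mu}$ on $[t,t+T]$, then

$$\|f^{(k)}(t)\|\le C_\mu\,aT^{-k},\qquad 0\le k<\mu, \tag{2}$$

where $C_\mu$ depends only on $\mu$. Indeed, after scaling to $a=T=1$, the Taylor polynomial of degree $\mu-1$ is bounded by $2$ on the interval. Its coefficients are fixed linear combinations of its values at $\mu$ points.

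Finally, we fix a smooth nonincreasing function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

## 3 In-Block Controllability

In this section, we describe the two sets to be compared. For $\mu\ge2$, consider the system

$$q^{(\mu)}=u,\qquad q\in Q,\quad \dot q\in W,\quad u\in U, \tag{3}$$

with state $x=(q,\dot q,\dots,q^{(\mu-1)})$. Here $Q$ and $U$ are as in Section 2, and $W=-W$ is a closed convex set with $0\in W^\circ$. The choice $W=\mathbb R^N$ means that there is no speed limit.

A *motion* is a $C^{\mu-1}$ curve whose derivative of order $\mu-1$ is locally Lipschitz. It is *safe* if it satisfies the constraints in (3). The input constraint says that this derivative is $1$-Lipschitz in the norm $\|\cdot\|$. A *region* is the closure of a nonempty open set of states.

**Definition 3.1** (after (Helwa, Schoellig, 2016, Definition 3.1 and Remark 3.1)). A region $X$ is *IBC* if every $x\in X^\circ$ can be steered to every $y\in X^\circ$ in finite time, through $X^\circ$, with inputs in $U$. It is *safe* if all its states satisfy $q\in Q$ and $\dot q\in W$.

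Notice that $X$ need not be a polytope, or even convex. Define

$$\begin{aligned}
\mathcal V&:=\{\text{states at } t=0 \text{ of safe motions on } [0,\infty)\},\\
\mathcal R&:=\{\text{states at } t=0 \text{ of safe motions on } \mathbb R\}.
\end{aligned}$$

The set $\mathcal V$ is the largest safe controlled invariant set. The next two lemmas show that $\mathcal R$ is the largest safe IBC region. They are preliminary, and are in the spirit of the theory of control sets (Colonius, Kliemann, 2000).

**Lemma 3.1.** *Let $X$ be a convex body of states with $0\in X^\circ$. Suppose that every state of $X$ lies on a trajectory that is defined on $\mathbb R$, stays in $X$, and has inputs in $U$. Then $X$ is IBC.*

**PROOF.** Write $x\in X^\circ$ as $\lambda y$ with $y\in X$ and $0<\lambda<1$. Let $\gamma$ be a motion as in the assumption, with state $y$ at $t=0$. The motion $\lambda\chi(|t|/T)\gamma(t)$ has state $0$ at $t=\pm2T$ and state $x$ at $t=0$. By the product rule, its state and input are within $O(1/T)$ of $\lambda X$ and $\lambda U$, uniformly in $t$. For large $T$, they lie in $X^\circ$ and $U$. Thus, every interior state is joined to the origin in both directions. ∎

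**Lemma 3.2.** *The sets $\mathcal R\subset\mathcal V$ are convex bodies. The set $\mathcal R$ is a safe IBC region, and it contains every safe IBC region.*

**PROOF.** Translate $Q$ so that $0\in Q^\circ$. Both sets are convex by linearity, bounded by (2), and closed by the Arzelà–Ascoli theorem. If $p$ is a polynomial of degree less than $\mu$ with small coefficients, then $\chi(|t|)p(t)$ is safe, and so $0\in\mathcal R^\circ$. Time shifts of safe motions on $\mathbb R$ are safe. Hence, Lemma 3.1 applies to $\mathcal R$.

Now let $X$ be a safe IBC region and $x\in X^\circ$. Steering $x$ to another interior state and back, and repeating, gives a periodic safe motion through $x$. Therefore $X^\circ\subset\mathcal R$, and $X\subset\mathcal R$ since $\mathcal R$ is closed. ∎

## 4 Size of IBC Regions

For a set $X$ of states, let $S(X)\subset\mathbb R^N$ be the set of velocities $\dot q$ that occur in $X$. Time reversal preserves safety, so $S(\mathcal R)$ is a convex body symmetric about the origin. We define the *price of IBC* as

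$$\Lambda:=\min\{\lambda>0: S(\mathcal V)\subset\lambda S(\mathcal R)\}=\max_{\ell\ne0}\ \frac{\max_{\mathcal V}\ \ell\cdot\dot q}{\max_{\mathcal R}\ \ell\cdot\dot q}. \tag{4}$$

The two expressions agree by the separation theorem. By Lemma 3.2, there is a direction $\ell$ in which every safe IBC region loses at least the factor $\Lambda$ in top speed, while $\mathcal R$ loses no more in any direction.

**Problem 4.1 (Price of IBC).** Given $U$ and $W$, determine how large $\Lambda$ can be as $Q$ ranges over convex bodies.

We start with a scaling lemma, which trades space for speed.

**Lemma 4.1.** *Let $g$ be a motion on $\mathbb R$ with $\dot g\in W$ and $g^{(\mu)}\in U$. If $g$ stays in $z+mQ$ for some $z$ and some $m\ge1$, then $\dot g(0)\in m^{1-1/\mu}S(\mathcal R)$.*

**PROOF.** The motion $(g(m^{1/\mu}t)-z)/m$ is safe on $\mathbb R$. Its velocity at $t=0$ is $m^{1/\mu-1}\dot g(0)$. ∎

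Hence, to bound $\Lambda$, we need to provide each safe motion with a past that takes little space. One way is to reflect the motion. Another is to apply Hardy's averaging operator to its velocity. The average varies only half as fast as the velocity, and it always points from the initial position into $Q$.

**Theorem 4.2.** *Consider (3) with $\mu=2$. Then*

$$\Lambda^2\le1+\sigma\le N+1\qquad\text{and}\qquad\Lambda^2\le2+\tfrac14\ln\kappa .$$

**PROOF.** Let $\gamma$ be safe on $[0,\infty)$ with $\dot\gamma(0)=v$. Put $f:=\gamma-\gamma(0)$ and $K:=Q-\gamma(0)$. Then $0\in K$, and $f$ takes values in $K$.

For the first bound, extend $f$ to an odd function on $\mathbb R$. The extension is $C^1$ and respects the limits $W$ and $U$. It stays in $K-K=Q-Q$, which lies in a translate of $(1+\sigma)Q$. Lemma 4.1 gives the bound.

For the second bound, define

$$a(s):=\int_0^1\dot f(\xi s)\,d\xi .$$

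Then $a(0)=v$, $a(s)\in W$, and $s\,a(s)=f(s)\in K$. Since $\dot f$ is $1$-Lipschitz, $a$ is $\frac12$-Lipschitz. Let $s_0:=\sqrt{2r}$ and $s_1:=\sqrt{2D}$, and put

$$b(s):=\begin{cases}a(s),&0\le s\le s_1,\\ (2-s/s_1)_+\,a(s_1),&s\ge s_1,\end{cases}\qquad G(s):=\frac12\int_s^\infty b(\xi)\,d\xi .$$

The function $b$ takes values in $W$. It is $\frac12$-Lipschitz, because $\|a(s_1)\|\le D/s_1=s_1/2$. Define

$$g(t):=G(-2t)\quad(t\le0),\qquad g(t):=G(0)+f(t)\quad(t\ge0).$$

For $t\le0$, we have $\dot g(t)=b(-2t)$. Thus, $g$ is a motion on $\mathbb R$ with $\dot g(0)=v$, $\dot g\in W$ and $\ddot g\in U$.

It remains to locate $G(s)$. We split its range of integration at $s_0$ and $s_1$.

(i) The part in $[s_1,\infty)$ contributes $c\,a(s_1)$ with $0\le c\le s_1/4$. This lies in $\frac14K$.

(ii) On $[s_0,s_1]$, we have $b(\xi)=f(\xi)/\xi$. So this part contributes a point of $\frac12\ln(s_1/s_0)K=(\frac14\ln\kappa)K$.

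(iii) On $[0,s_0]$, replace $b(\xi)$ by $a(s_0)$. The contribution becomes $c\,a(s_0)$ with $0\le c\le s_0/2$, which lies in $\frac12K$. The error has norm at most $\frac14\int_0^{s_0}(s_0-\xi)\,d\xi=r/4$.

Therefore, $G(s)\in\frac r4U+(\frac34+\frac14\ln\kappa)K$ for all $s\ge0$. Consequently,

$$g(t)\in\tfrac r4U+\left(\tfrac74+\tfrac14\ln\kappa\right)K\qquad\text{for all }t\in\mathbb R .$$

Since $rU$ lies in a translate of $K$, this set lies in a translate of $(2+\frac14\ln\kappa)Q$. Lemma 4.1 completes the proof. ∎

**Remark 4.1.** If $\mu=2$ and $W=\mathbb R^N$, then $\Lambda\ge\sqrt2$ for every $Q$. Indeed, let $e$ be a unit vector along a diameter of $Q$. Choose $\ell$ with $\ell\cdot e=1$ and $|\ell\cdot u|\le\|u\|$ for all $u$. Braking along the diameter shows that $\sqrt{2D}\,e\in S(\mathcal V)$. On the other hand, if $\gamma$ is safe on $\mathbb R$ and $w:=\ell\cdot\dot\gamma(0)>0$, then $D\ge\ell\cdot(\gamma(w)-\gamma(-w))\ge w^2$. Together with Theorem 4.2, this gives $\Lambda=\sqrt2$ in this setting whenever $Q$ has a center of symmetry.

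We now show that $N+1$ cannot be improved. In the construction, $N$ axes with very different time scales share one constraint. When braking, they can use the available space one after another. To reach the same velocities, however, each needs a run-up, and all the run-ups occupy space at the same instant.

**Theorem 4.3.** *Consider (3) with $\mu=2$ and any $N$, $U$, $W$. For every $\eta>0$, there is a simplex $Q$ such that*

$$\Lambda^2\ge\frac{N+1}{1+\eta},\qquad\frac{\operatorname{vol}S(\mathcal R)}{\operatorname{vol}S(\mathcal V)}\le\left(\frac{2\pi e(1+\eta)}{N}\right)^{N/2}. \tag{5}$$

*In particular, $\sup_Q\Lambda=\sqrt{N+1}$.*

**PROOF.** Use the coordinates (1). Select $\theta\ge8$ with $16/(\theta-1)\le\eta$. Let $\tau_i:=\tau_0\theta^i$, where $\tau_0>0$ is so small that $\prod_{i=1}^N[-\tau_i,\tau_i]\subset W$. Define

$$Q:=\{q:\ q_i\ge0\ \text{for all } i,\ \ E(q)\le1+\eta\},\qquad E(q):=\sum_{i=1}^N\frac{2q_i}{\tau_i^2}.$$

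We first claim that

$$\prod_{i=1}^N[0,\tau_i]\subset S(\mathcal V). \tag{6}$$

Start at $q=0$ with a velocity in this box. Put $t_0:=0$ and $t_i:=4\tau_i$ for $i\ge1$. Axis $i$ coasts until time $t_{i-1}\le4\tau_i/\theta$, and then brakes at unit rate. It stops at a position of at most

$$\tau_it_{i-1}+\tau_i^2/2\le(1+8/\theta)\,\tau_i^2/2\le\tau_i^2 .$$

It then returns to rest at $0$ under a bang-bang input and stays there. The return takes time at most $2\tau_i$, with speed at most $\tau_i$. The whole maneuver ends by time $\tau_i/2+\tau_i+2\tau_i<t_i$.

Only one axis is actuated at a time, so $u\in U$ by (1). Also, $\dot q\in W$ and $q_i\ge0$ throughout. On $[t_{i-1},t_i]$, the axes $j<i$ are at $0$, and the axes $j>i$ satisfy $q_j\le4\tau_i\tau_j$. Hence,

$$E(q)\le1+\frac8\theta+\sum_{j>i}\frac{8\tau_i}{\tau_j}\le1+\frac{16}{\theta-1}\le1+\eta .$$

This proves (6).

Next, let $q(\cdot)$ be safe on $\mathbb R$ with $\dot q(0)=v$. By (1), $|\ddot q_i|\le1$. Thus $0\le q_i(-v_i)\le q_i(0)-v_i^2/2$, which is the usual stopping-distance inequality applied backward in time. It follows that

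$$q_i(0)\ge\frac{v_i^2}2,\qquad\sum_{i=1}^N\frac{v_i^2}{\tau_i^2}\le E(q(0))\le1+\eta . \tag{7}$$

The Euclidean unit ball has volume at most $(2\pi e/N)^{N/2}$. So (6) and (7) give the volume bound in (5).

Finally, by (6) we may take $v=(\tau_1,\dots,\tau_N)/\Lambda$. At time $t=v_1$, every axis satisfies

$$q_i(v_1)\ge q_i(0)+v_iv_1-\frac{v_1^2}2\ge\frac{v_i^2+v_1^2}2 .$$

Therefore, $1+\eta\ge E(q(v_1))\ge(N+1)/\Lambda^2$. The last assertion follows from Theorem 4.2. ∎

The simplices above show that some dependence on $\kappa$ is necessary, but they do not give the right coefficient. For that, we use a second family, in which the time scales overlap.

**Theorem 4.4.** *Consider (3) with $\mu=2$, $N$ even, $W=\mathbb R^N$, and the box $U=\{u:|u_j|\le1/j,\ j=1,\dots,N\}$. There is a simplex $Q$ with*

$$\kappa\le8N^2(1+\ln N),\qquad\Lambda^2\ge\tfrac12\ln N-\tfrac15 .$$

*Consequently, as $\bar\kappa\to\infty$, the supremum of $\Lambda^2$ over all systems (3) with $\mu=2$ and $\kappa\le\bar\kappa$, in all dimensions, is $\frac14\ln\bar\kappa+O(\ln\ln\bar\kappa)$.*

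**PROOF.** Put $T:=N/2$ and $H:=1+\ln N\ge\sum_{j=1}^N1/j$. With $q_{N+1}=q_{N+2}:=0$, define

$$p_j:=q_j-2q_{j+1}+q_{j+2},\qquad Q:=\Big\{q:\ p_1,\dots,p_N\ge0,\ \ \sum_{j=1}^Np_j\le\tfrac12\Big\}.$$

We have $\sum_jp_j=q_1-q_2$ and $q_j=\sum_{k\ge j}(k-j+1)p_k$. Thus, $Q$ is a simplex on which $0\le q_j\le N/2$. Since $\|q\|=\max_jj|q_j|$, we get $D\le N^2/2$. Also, $|p_j|\le4\|q\|/j$. Hence, $Q$ contains the ball of radius $1/(16H)$ about the point with $p_j=1/(4Hj)$. This gives $\kappa\le8N^2H$.

We next construct a fast safe motion. For $\tau\ge1$, $0\le\xi\le T$ and $t\ge0$, let

$$k(\tau,\xi):=\begin{cases}1/\max\{\tau,\xi\},&\tau\le T,\\ (2T-\tau)_+/T^2,&\tau\ge T,\end{cases}\qquad F(\tau,t):=\int_0^T\min\{t,\xi\}\,k(\tau,\xi)\,d\xi .$$

Set $q_j(t):=F(j,t)$. Then $\ddot q_j(t)=-k(j,t)$ for $t<T$, and $q_j$ is constant afterwards. Since $0\le k(\tau,\xi)\le1/\tau$, the input lies in $U$.

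The function $F(\cdot,t)$ is continuous and vanishes for $\tau\ge N$. For $1<\tau<N$, differentiation gives

$$-\partial_\tau F(\tau,t)=\int_0^1\min\Big\{\frac{t}{\min\{\tau,T\}},\ \zeta\Big\}\,d\zeta .$$

The right-hand side is nonincreasing in $\tau$ and lies in $[0,\frac12]$. So $F(\cdot,t)$ is convex, which gives $p_j\ge0$, and $q_1-q_2\le\frac12$. The motion is therefore safe, and

$$\dot q_1(0)=\int_0^Tk(1,\xi)\,d\xi=1+\ln T=H-\ln2 . \tag{8}$$

Now let $q(\cdot)$ be any safe motion on $\mathbb R$, and let $h>0$. We test the $j$th constraint at time $-jh$ and collect the terms by coordinate. This turns second differences in the index into second differences in time:

$$\begin{aligned}
0&\le\sum_{j=1}^Np_j(-jh)\\
&=q_1(-h)-q_2(0)+\sum_{j=2}^N\big[q_j(-jh)-2q_j(-(j-1)h)+q_j(-(j-2)h)\big]\\
&\le q_1(0)-q_2(0)-h\dot q_1(0)+\frac{h^2}2+\sum_{j=2}^N\frac{h^2}j\\
&\le\tfrac12-h\dot q_1(0)+Hh^2 .
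\end{aligned}$$

Taking $h=(2H)^{-1/2}$ gives $\dot q_1(0)\le\sqrt{2H}$. By (4) and (8),

$$\Lambda^2\ge\frac{(H-\ln2)^2}{2H}\ge\frac H2-\ln2\ge\tfrac12\ln N-\tfrac15 .$$

For the last assertion, take the largest even $N$ with $8N^2(1+\ln N)\le\bar\kappa$. Then $\ln N=\frac12\ln\bar\kappa-O(\ln\ln\bar\kappa)$. The matching upper bound is Theorem 4.2. ∎

The loss is not confined to a few extreme states. We show this by comparing volumes in the position-velocity space.

**Theorem 4.5.** *Consider (3) with $\mu=2$, and let $\rho:=(\operatorname{vol}\mathcal R/\operatorname{vol}\mathcal V)^{1/N}$. Then $\rho\ge1/(3\Lambda)$. Moreover, for any $N$, $U$, $W$,*

$$\frac1{3\sqrt{N+1}}\le\inf_Q\rho\le\frac{13}{\sqrt N}.$$

**PROOF.** Let $Z$ be $\mathcal V$ or $\mathcal R$. If $\gamma$ is safe and $p\in Q$, then $\frac23p+\frac13\gamma(\sqrt3\,t)$ is safe. Hence, for every $v\in S(Z)/\sqrt3$, the set $\{q:(q,v)\in Z\}$ contains a translate of $\frac23Q$. Since $2/(3\sqrt3)>1/3$, Fubini's theorem gives

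$$3^{-N}\operatorname{vol}Q\,\operatorname{vol}S(Z)\le\operatorname{vol}Z\le\operatorname{vol}Q\,\operatorname{vol}S(Z).$$

Thus, $\rho$ is within a factor $3$ of $(\operatorname{vol}S(\mathcal R)/\operatorname{vol}S(\mathcal V))^{1/N}$. The lower bounds follow from (4) and Theorem 4.2. The upper bound follows from (5), because $3\sqrt{2\pi e}<13$. ∎

We next verify that restricting attention to polytopes costs arbitrarily little more. For the double integrator, Algorithm 1 of (Helwa, Schoellig, 2016) takes a polytope $P$ with $0\in P^\circ$ and a number $\alpha>1$, and returns

$$X=\operatorname{co}(P\cup\alpha\Pi P),\qquad\Pi(q,v):=(q,0). \tag{9}$$

**Theorem 4.6.** *Consider (3) with $\mu=2$ and $0\in Q^\circ$. For every $\lambda\in(0,1)$, one can select $P$ and $\alpha$ such that (9) is a safe IBC region, with inputs in $U$, that contains $\lambda\mathcal R$.*

**PROOF.** Fix $\beta\in(\lambda,1)$ and $\alpha:=1/\beta$. Fix also $\epsilon>0$ with $\epsilon S(\mathcal R)\subset(1-\beta)U$. For small $\delta>0$, take a polytope $P$ with $\lambda\mathcal R\subset P\subset\beta\mathcal R$ such that every point of $\beta\mathcal R$ is within Euclidean distance $\delta^2$ of $P$. Since $\alpha\Pi P\subset Q\times\{0\}\subset\mathcal R$, we have $X\subset\mathcal R$. Below, $c,C>0$ do not depend on $\delta$.

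We check the invariance conditions of (Helwa, Caines, 2014): at each vertex, some input in $U$ places the vector field in the tangent cone of $X$. At a vertex with zero velocity, take $u=0$. Any other vertex $x=(q,v)$ belongs to $P$. Let $h=(h_1,h_2)$ be the outer Euclidean unit normal of a facet containing $x$. Since $\lambda\mathcal R\subset X$, we have $h\cdot x\ge c$. Since $\alpha\Pi x\in X$, we have $h_1\cdot q\le\beta\,h\cdot x$. Hence, $h_2\cdot v\ge(1-\beta)c$.

There is a trajectory $x(t)=(q(t),v(t))$, $t\in\mathbb R$, with $x(0)=x$, that stays in $\beta\mathcal R$ and has inputs in $\beta U$. Let $\bar u:=(v(\delta)-v)/\delta\in\beta U$. Then

$$x(\delta)=x+\delta(v,\bar u)+O(\delta^2),\qquad h\cdot x(\delta)\le h\cdot x+\delta^2,$$

and so $h\cdot(v,\bar u)\le C\delta$. The input $u:=\bar u-\epsilon v$ lies in $U$ and does not depend on $h$. For small $\delta$, it satisfies

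$$h\cdot(v,u)\le C\delta-\epsilon(1-\beta)c<0 .$$

For the time-reversed system, the same argument applies with $\bar u:=(v-v(-\delta))/\delta$ and $u:=\bar u+\epsilon v$.

Let $x_i=(q^i,v^i)$ be the vertices of $X$, and let $u^i$ be the forward inputs just selected. Then $(v^i,u^i)=\sum_{j\ne i}g_{ij}(x_j-x_i)$ with $g_{ij}\ge0$. Let $\pi(t)$ be the law of the Markov chain with rates $g_{ij}$ and any initial law. Then $\sum_i\pi_i(t)x_i$ is a trajectory in $X$ with input $\sum_i\pi_i(t)u^i\in U$. The same holds backward in time. By Lemma 3.1, $X$ is IBC. ∎

We close this section by showing that convexity of $Q$ is needed for any bound that depends only on $N$.

**Example 4.1.** Let $N=\mu=2$, and let $Q$ be the closed $\epsilon$-neighborhood of the arc $\{(s,s^2):0\le s\le1\}$. For a small fixed $w>0$, the velocity $(w,0)$ at the origin can be braked along the arc. So it lies in $S(\mathcal V)$ for every $\epsilon$. However, the largest $w'$ with $(w',0)\in S(\mathcal R)$ tends to $0$ with $\epsilon$. Otherwise, the Arzelà–Ascoli theorem would give a $C^1$ motion on $\mathbb R$ within the arc that has a nonzero horizontal velocity at $t=0$. This is impossible, since the tangent is horizontal only at an endpoint. ◁

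## 5 Applications to Robotics

In this section, we interpret the bounds for fully-actuated robots, and then extend them to the higher-order models used for aerial vehicles.

### 5.1 Fully-Actuated Robots

Feedback linearization turns a fully-actuated robot into (3) with $\mu=2$. As in (Helwa, Schoellig, 2016), we assume that the actuators can realize every $u\in U$ at the safe states. A state of $\mathcal V$ that is reached safely from rest belongs to $\mathcal R$. Conversely, by Lemma 3.2, every state of $\mathcal R^\circ$ can be reached in this way. Hence, $\Lambda$ is the factor by which the largest controlled invariant profile overstates the speeds available to a planner.

For $N$ stacked prismatic stages whose total extension is limited by a wall, the position set is $\{q:q_i\ge0,\ \sum_iq_i\le1\}$. Suppose that there is no speed limit and that each stage has its own acceleration limit. If these limits form a geometric sequence with a large ratio, then rescaling the axes gives the construction of Theorem 4.3. Thus, $\Lambda$ tends to $\sqrt{N+1}$ as the ratio grows.

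By Theorem 4.2, a large loss requires such widely separated scales. For instance, if $\kappa\le2980$, then $\Lambda\le2$ for any number of joints.

### 5.2 Unmanned Aerial Vehicles and Higher-Order Models

In the quadrotor experiments of (Helwa, Schoellig, 2016), each horizontal axis has a range of $4$ m and an acceleration limit of $3.247$ m/s². Without a speed limit, the top speed along an axis is $5.10$ m/s in $\mathcal V$ and $3.60$ m/s in $\mathcal R$. For this model, the ratio stays between $\sqrt2$ and $\sqrt3$ in every convex planar flight area.

Models that account for attitude dynamics often take jerk or snap as the input, that is, $\mu=3$ or $\mu=4$. The algorithm (9) does not cover these models, but Lemma 3.2 does. The next result shows that the worst-case price then grows faster.

**Theorem 5.1.** *Consider (3) with $\mu\ge2$ and $W=\mathbb R^N$. There are $c,C>0$, depending only on $\mu$, such that for every $N$, every $U$ and every $\bar\kappa\ge2$,*

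$$c\,\min\{N,\ln\bar\kappa\}^{1-1/\mu}\le\sup_{Q:\ \kappa\le\bar\kappa}\Lambda\le C\,\min\{N,\ln\bar\kappa\}^{1-1/\mu}.$$

**PROOF.** In this proof, constants depend only on $\mu$ and may change from line to line. We prove the upper bound here. The example giving the lower bound is in the appendix.

Let $f$ and $K$ be as in the proof of Theorem 4.2, and put $T:=D^{1/\mu}$. By (2), $\|f^{(k)}\|\le CDT^{-k}$ for $0\le k\le\mu$. Replace $f(t)$ by $\chi(t/T)f(t)$. The new function satisfies bounds of the same form, stays in $K$, has the same initial velocity, and vanishes for $t\ge2T$.

We extend it by the integral form of Hestenes' reflection (Hestenes, 1941; Stein, 1970). Fix a polynomial $w$ with $\int_1^2(-\xi)^kw(\xi)\,d\xi=1$ for $0\le k<\mu$. Define

$$g(t):=f(t)\quad(t\ge0),\qquad g(t):=\int_1^2f(-\xi t)\,w(\xi)\,d\xi\quad(t<0).$$

The derivatives of order less than $\mu$ match at $0$, so $g$ is a motion with $\|g^{(\mu)}\|\le C$. It stays in $C(K-K)$, and hence in a translate of $CNQ$.

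For a second enclosure, let $t_0:=T/\kappa$ and $M:=2\max_{[1,2]}|w|$. Put

$$z:=M\int_{t_0}^{2T}f(s)\,\frac{ds}s\in M\ln(2\kappa)K .$$

For $t\le-t_0$, the substitution $s=-\xi t$ gives $g(t)=\int_{t_0}^{2T}f(s)w_t(s)\,ds/s$ with $|w_t|\le M$. Since $0\le M+w_t\le2M$, we get $g(t)+z\in2M\ln(2\kappa)K$. For $-t_0\le t\le0$, we have $\|g(t)\|\le CDt_0/T=Cr$. For $t\ge0$, we have $g(t)\in K$. In all cases,

$$g(t)+z\in CrU+(1+2M\ln(2\kappa))K,$$

and this set lies in a translate of $(C\ln\kappa)Q$.

Slowing time by a constant factor makes $g^{(\mu)}\in U$. Lemma 4.1, with $m=C\min\{N,\ln\kappa\}$, gives the upper bound. ∎

## 6 Conclusions

We compared the largest safe IBC region with the largest controlled invariant set, for convex position sets and symmetric convex limits. For double integrators, the worst-case loss of top speed is exactly $\sqrt{N+1}$. Over all dimensions, it is asymptotic to $\frac12\sqrt{\ln\kappa}$ for large aspect ratio. These losses come from the IBC requirement itself, so no construction can avoid them. We also found the worst-case volume loss up to a constant per degree of freedom, and the sharp order of the speed loss for longer chains without intermediate limits. We have not determined the best constants in Theorems 4.5 and 5.1, or the number of vertices needed in Theorem 4.6.

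## Appendix

**Continuation of the Proof of Theorem 5.1:** For each integer $L$ with $\mu\le L\le N$, we construct $Q$ with

$$\kappa\le C_0^L,\qquad\Lambda\ge cL^{1-1/\mu}, \tag{10}$$

where $C_0>1$ depends only on $\mu$. This suffices. Indeed, take $L:=\min\{N,\lfloor\ln\bar\kappa/\ln C_0\rfloor\}$. If $L\ge\mu$, then (10) gives the lower bound. Otherwise, $\min\{N,\ln\bar\kappa\}\le C$, and we can take $Q=U$, for which $\kappa=2$ and $\Lambda\ge1$.

Use the coordinates (1), and put $y_j:=4^{-j\mu}q_j$ for $1\le j\le L$. Let

$$\varphi(z):=\prod_{k=2}^{\mu-1}(z-4^{-k})=\sum_{i=0}^{\mu-2}a_iz^i,$$

with $\varphi=1$ if $\mu=2$. Notice that $\sum_i|a_i|\le2$, $\frac{11}{12}\le\varphi(1)\le1$, and $\varphi(\frac14)>0$. Set $J:=L-\mu+2\ge2L/\mu$. Define the linear functions

$$p_j:=\sum_{i=0}^{\mu-2}a_iy_{j+i}\quad(1\le j\le J),\qquad\ell\cdot q:=\sum_{j=1}^J4^jp_j .$$

Let $Q$ be the set given by

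$$p_1,\dots,p_J\ge0,\qquad\sum_{j=1}^Jp_j\le1,\qquad|y_1|,\dots,|y_L|\le1,\qquad\|q\|\le2\cdot4^{L\mu}.$$

Consider the point with $y_j=1/(4L)$ for $j\le L$ and $q_j=0$ for $j>L$. A perturbation of norm $1/(16L)$ changes each $y_j$ by at most $1/(16L)$, and each $p_j$ by at most $1/(8L)$. The perturbed point remains in $Q$. Thus, $Q$ is a convex body with $\kappa\le64L\,4^{L\mu}\le C_0^L$.

We now construct a fast safe motion. Let $\psi(t):=t\chi(t)$. For a small constant $c_1>0$, set $y_j(t):=c_1\psi(4^{-j}t)$ for $j\le L$, and $q_j:=0$ for $j>L$. The inputs $u_j=c_1\psi^{(\mu)}(4^{-j}t)$ are supported in the disjoint intervals $[4^j,2\cdot4^j]$, and so $u\in U$. Since $\sum_j\psi(4^{-j}t)\le3$, all the upper bounds defining $Q$ hold when $c_1\le1/6$.

To check $p_j\ge0$, notice that $0\le y_j\le4y_{j+1}$, because $\chi$ is nonincreasing. Since $a_{\mu-2}=1$,

$$p_j\ge y_{j+\mu-2}\Big(1-\sum_{i<\mu-2}|a_i|4^{\mu-2-i}\Big)=y_{j+\mu-2}\Big(2-\prod_{k=2}^{\mu-1}(1+4^{1-k})\Big)\ge0,$$

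as the product is at most $e^{1/3}$. Hence, the motion is safe on $[0,\infty)$. From $\dot y_j(0)=c_14^{-j}$, we get

$$\ell\cdot\dot q(0)=c_1\varphi(\tfrac14)\,J . \tag{11}$$

Finally, consider any safe motion on $\mathbb R$. We have $|y_j|\le1$ and $|y_j^{(\mu)}|\le4^{-j\mu}$, so (2) gives $|y_j^{(k)}(0)|\le C4^{-jk}$. For $2\le k\le\mu-1$,

$$\sum_{j=1}^J4^{jk}p_j^{(k)}(0)=\sum_{l=1}^L4^{lk}y_l^{(k)}(0)\sum_{\substack{0\le i\le\mu-2\\ 1\le l-i\le J}}a_i4^{-ik}.$$

For $\mu-1\le l\le J$, the inner sum is $\varphi(4^{-k})=0$. At most $2(\mu-2)$ values of $l$ remain, so the whole expression is bounded by $C$ in absolute value.

Let $0<h\le1$, and expand $p_j(-4^jh)$ about $t=0$. Since $|p_j^{(\mu)}|\le2\cdot4^{-j\mu}$, each Taylor remainder is at most $h^\mu$. Summing over $j$ gives

$$0\le\sum_{j=1}^Jp_j(-4^jh)\le1-h\,\ell\cdot\dot q(0)+C+Jh^\mu .$$

With $h=J^{-1/\mu}$, we obtain $\ell\cdot\dot q(0)\le CJ^{1/\mu}$. Together with (4) and (11), this proves (10). ∎
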